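# The Price of Admitting Every Comparator in Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

For bounded losses, generic PAC-Bayesian and information-theoretic bounds accept every convex comparator. When only the cumulant-generating function (CGF) of the loss is dominated by that of a bounding distribution, as in the framework of Hellström and Guedj, they accept a subclass. We determine how much the bounding distribution must be inflated to remove this restriction. For sub-Gaussian losses and $n$ i.i.d. samples, the necessary and sufficient variance factor is $1+(\kappa+o(1))/n$, for an explicit constant $\kappa\approx0.5498$. Equivalently, the smallest Gaussian that dominates all sums of $n$ i.i.d. standard sub-Gaussian variables in convex order has variance $n+\kappa+o(1)$. For martingales, the answer is $n+(\frac16+o(1))\ln n$. A universal number of extra samples suffices for all log-concave bounding distributions, whereas no finite number suffices for the inverse Gaussian. As an application, we improve on the Cramér bound for deterministic learners.

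## 1 Introduction

A generalization bound certifies that the population loss is not much larger than the training loss. Since the law of the loss is unknown, many proofs replace it by a known bounding distribution. For which measures of discrepancy is this replacement legitimate, and what does it cost to make it legitimate for all of them?

Let $\mathbf z\sim D^n$ be a training set, and let $R_{\mathbf z}(h)$ and $R_D(h)$ be the training and population loss of a hypothesis $h$. A bar denotes an average over a posterior $Q_n$, and $Q_0$ is a fixed prior. Let $\mathcal P=\{P_r\}$ be a family in which $P_r$ has mean $r$, and let $\bar x_r$ be the average of $n$ draws from $P_r$. Call a convex comparator $\Delta$ *admissible* if, for every $h$ and $r=R_D(h)$,
$$\mathbb E\,e^{n\Delta(R_{\mathbf z}(h),r)}\le \mathbb E\,e^{n\Delta(\bar x_r,r)}.\tag{1}$$

**Theorem 1** (Hellström and Guedj, 2024). *Let $\Delta$ be admissible and $\Upsilon=\sup_r\mathbb E e^{n\Delta(\bar x_r,r)}$. With probability at least $1-\delta$, every $Q_n\ll Q_0$ satisfies*
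$$\Delta\big(\bar R_{\mathbf z}(Q_n),\bar R_D(Q_n)\big)\le\frac{\mathrm{KL}(Q_n\Vert Q_0)+\ln(\Upsilon/\delta)}{n}.$$

For losses in $[0,1]$ and Bernoulli $\mathcal P$, all convex comparators are admissible (Maurer, 2004). Hellström and Guedj consider *sub-$\mathcal P$* losses, whose CGF is at most that of $P_{R_D(h)}$. They note that admissibility is then no longer automatic, and give sufficient conditions on the derivatives of all orders. These exclude, for instance, the hinge $(p-q-a)_+$.

Write $U\preceq V$ if $\mathbb Ef(U)\le\mathbb Ef(V)$ for all convex $f$. All convex comparators are admissible exactly when $R_{\mathbf z}(h)\preceq\bar x_{R_D(h)}$ for every $h$. Sufficiency holds because $e^{n\Delta}$ is convex. For necessity, apply (1) to small multiples of hinges.

**Overview and contributions.** This leaves two questions: (i) how much must $\mathcal P$ be inflated before CGF domination implies convex domination, and (ii) for which $\mathcal P$ is this possible?

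In Section 2, we answer the first question for sub-Gaussian losses, with matching upper and lower bounds for both independent and dependent data. In Section 3, we treat log-concave families and give a counterexample for the inverse Gaussian. In Section 4, we derive generalization bounds, one of which holds if and only if the full price is paid, and in Section 5 we evaluate them. Background is collected in Appendix A, and all proofs are in Appendix B.

**Related work.** Generic comparators go back to Germain et al. (2009), and their optimality for bounded losses was studied by Foong et al. (2021). For bounded summands, comparisons beyond the exponential class are classical (Bentkus, 2004; Pinelis, 2006).

Building on Liu (2025), van Handel (2025) proved that sub-Gaussian vectors are dominated in convex order by a universal multiple of a Gaussian. For a single real variable, the sharp multiple was found by Davis and Power (2026) under a tail condition, and by Zhang (2026) under the CGF condition. Zhang's theorem is the closest earlier result. For a sum of $n$ variables it gives variance $\pi n/2$, an excess linear in $n$. We borrow from it the coarsening to two-point laws and the use of the Gaussian isoperimetric function.

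Aubrun and Nechita (2009) and Mu et al. (2021) derive stochastic orderings of long sums from strict CGF inequalities for a fixed pair of laws. Our problem is uniform over laws, and is decided by the cases where the CGFs touch. We use tilting as in Bahadur and Ranga Rao (1960) and Chebyshev systems (Karlin and Studden, 1966). A two-point extremizer with a lattice correction also appears in the asymptotic Berry–Esseen constant (Esseen, 1956).

## 2 Sub-Gaussian Losses and the Optimal Inflation

Let $M_X(t)=\mathbb Ee^{tX}$. For centered $Y$, let $\mathcal S(Y)$ consist of all $X$ with $M_X\le M_Y$ on $\mathbb R$. Let $G$ be standard Gaussian and $\mathcal S=\mathcal S(G)$.

**Definition 2.** Let $v_n$ be the least $v$ such that $S_n=X_1+\dots+X_n\preceq\sqrt v\,G$ for all i.i.d. $X_i\in\mathcal S$. Define $v_n^{\rm mg}$ likewise, requiring only that the conditional law of each $X_i$ given the past lie in $\mathcal S$.

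Thus, the Gaussian family of variance $\sigma^2v/n$ makes all convex comparators admissible for all $\sigma$-sub-Gaussian losses if and only if $v\ge v_n$. We regard $v_n-n$ as a price measured in samples.

### 2.1 An Explicit Bound

**Theorem 3.** *If $X\in\mathcal S$ is independent of $G$ and $a>0$, then*
$$X+aG\preceq\Big(a+\frac1{2a}\Big)G.\tag{2}$$
*Consequently, $v_n\le v_n^{\rm mg}\le n+1+\frac14\ln n$ for every $n\ge1$.*

### 2.2 The Exact Price for Independent Data

For $s>0$, set
$$p_s=\frac1{1+e^s},\qquad d_s^2=\frac{2s}{\tanh(s/2)},\qquad\lambda_s=\frac{2s}{d_s},\qquad\tau_s^2=\frac{s}{\sinh s}.$$
Both $d_s$ and $\lambda_s$ increase strictly to infinity, from $d_0=2$ and $\lambda_0=0$. Let $X^{(s)}=d_s(B-p_s)$ with $B\sim\mathrm{Bern}(p_s)$. The inequality of Kearns and Saul (1998), proved in Berend and Kontorovich (2013), states that $X^{(s)}\in\mathcal S$.

We say that $X\in\mathcal S$ *touches at* $\lambda$ if $M_X(\lambda)=e^{\lambda^2/2}$. Direct calculation shows that $X^{(s)}$ touches at $\lambda_s$, and that its exponential tilt by $\lambda_s$ has mean $\lambda_s$ and variance $\tau_s^2$. Define
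$$K(s)=\frac{2(s\coth s-1)-\ln(\sinh(s)/s)}{2s\tanh(s/2)},\qquad\kappa=\max_{s>0}K(s).$$
The function $K$ tends to $1/2$ at both ends, and $K(10)>1/2$. Numerical maximization gives $\kappa\approx0.5498$, near $s=10$.

**Theorem 4.** *As $n\to\infty$,*
$$v_n=n+\kappa+o(1).$$
*Moreover, for $X_i\sim X^{(s)}$ with $s>0$, there are thresholds $x_n$ such that, for every $\alpha\ge0$,*
$$\frac{\mathbb E(S_n-x_n)_+}{\mathbb E(\sqrt{n+\alpha}\,G-x_n)_+}\longrightarrow e^{(K(s)-\alpha)\lambda_s^2/2}.\tag{3}$$

Without inflation, the Gaussian therefore underestimates hinges by arbitrarily large factors, however large $n$ is. The upper bound rests on the fact that two-point laws solve two extremal problems at once. The *span* of a nondegenerate law is the largest $d$ such that it lives on a translate of $d\mathbb Z$, or zero if there is none.

**Lemma 5.** *Suppose that $X\in\mathcal S$ touches at $\lambda_s>0$. Then its tilt by $\lambda_s$ has variance at least $\tau_s^2$ and span at most $d_s$.*

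The constant $\kappa$ comes from thresholds of order $n$. On thresholds $x=o(n)$, the proof shows that any excess above $1/2$ suffices. This is also sharp, since Rademacher sums satisfy $\frac\pi2(\mathbb E|S_n|)^2=n+\frac12+o(1)$ for odd $n$ by Stirling's formula.

### 2.3 The Exact Price for Dependent Data

For bounded losses, the Bernoulli comparison extends to martingales at no cost (Seldin et al., 2012). Under a CGF constraint, dependence has an unbounded cost.

**Theorem 6.** *As $n\to\infty$, $v_n^{\rm mg}=n+(\frac16+o(1))\ln n$.*

The lower bound uses increments $\pm X^{(s)}$ whose touching point is steered toward the kink of the hinge. It also shows that no argument that treats the summands one at a time, conditionally on the past, can prove Theorem 4.

## 3 Beyond Gaussian: Sub-$\mathcal P$ Losses

Now let $Y$ be a centered draw from a general bounding distribution, and let $T_m$ be a sum of $m$ independent copies of $Y$.

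**Theorem 7.** *There is a universal integer $k$ with the following property. If $Y$ is centered with a log-concave density, then $S_n\preceq T_{n+k}$ for all $n$ and all i.i.d. $X_i\in\mathcal S(Y)$.*

The proof of Theorem 1 uses admissibility only through (1). For log-concave $\mathcal P$ and CGF domination on all of $\mathbb R$, it therefore applies to every convex comparator once $\bar x_r$ is replaced in $\Upsilon$ by $r+\frac1n\sum_{i=1}^{n+k}(x_i-r)$. This covers Laplace distributions and gamma distributions of shape at least one, uniformly in their parameters.

Some assumption on $Y$ is needed.

**Proposition 8.** *Let $Y$ be centered, with $M_Y$ finite exactly on $(-\infty,t_0]$ for some $0<t_0<\infty$. There is an $X\in\mathcal S(Y)$ such that, for every $m$,*
$$\sup_x\frac{\mathbb E(X-x)_+}{\mathbb E(T_m-x)_+}=\infty.$$
*In particular, $S_n\preceq T_m$ fails for all $n$ and $m$.*

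The inverse Gaussian family, one of the examples of Hellström and Guedj, satisfies this hypothesis after centering. The obstruction lies in the upper tail of the loss.

## 4 Applications

For sub-Gaussian losses, the optimal comparator of Hellström and Guedj is the Cramér function. It bounds the expected gap $\mathbb E[R_D(\mathsf h)-R_{\mathbf z}(\mathsf h)]$ of the output $\mathsf h$ by $\sigma\sqrt{2\beta/n}$, where $\beta$ is the average KL divergence (Xu and Raginsky, 2017). Hinges can do better when more is known about the posterior. Let $\Gamma(\beta)$ be the mean of $G$ conditioned on its upper tail of probability $e^{-\beta}$.

**Corollary 9.** *Let the loss be $\sigma$-sub-Gaussian, let $v\ge v_n$, and fix $\beta>0$.*

1. *If $\mathrm dQ_n/\mathrm dQ_0\le e^\beta$, the expected gap is at most $\sigma\sqrt v\,\Gamma(\beta)/n$. With probability at least $1-\delta$, all such posteriors satisfy*
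$$\bar R_D(Q_n)-\bar R_{\mathbf z}(Q_n)\le\frac{\sigma\sqrt v}{n}\,\Gamma\big(\beta+\ln(1/\delta)\big).$$
2. *For a deterministic learner with finitely many outputs, the expected gap is at most $\sigma\sqrt v\,\Gamma(\mathrm I(\mathsf h;\mathbf z))/n$.*

*Conversely, for every $n$ and $0<v<v_n$, the expected-gap bound in part 1 fails for some $\beta$ and some learning problem with a bounded, nonnegative, $\sigma$-sub-Gaussian loss.*

Since $\Gamma(\beta)^2=2\beta-\ln(4\pi\beta)+2+o(1)$ as $\beta\to\infty$, part 2 subtracts about $\frac12\ln\beta$ from the information term and adds about $\kappa\beta/n$. This is a sub-Gaussian counterpart of the missing factor in Hoeffding's inequality (Talagrand, 1995). It is consistent with the optimality of the Cramér function, which concerns bounds valid for all posteriors.

## 5 Numerical Evaluation

The table gives the bound on the expected gap, in units of $\sigma/\sqrt n$, for a deterministic learner with mutual information $\beta$ and $n=100$.

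| $e^\beta$ | Cramér bound | Corollary 9 with $v=\pi n/2$ | Corollary 9 with Theorem 3 |
|---|---|---|---|
| $20$ | 2.45 | 2.59 | 2.08 |
| $10^3$ | 3.72 | 4.22 | 3.40 |
| $10^6$ | 5.26 | 6.20 | 5.00 |

In these examples, the single-variable constant more than cancels the benefit of the hinge. Theorem 3 costs about one percent and retains most of it.

## 6 Discussion and Outlook

For independent data and log-concave bounding distributions, the restriction on comparators can be removed at the price of a bounded number of samples. The price is positive even for the Gaussian, and it becomes unbounded under dependence or for the inverse Gaussian.

Our compactness arguments give no numerical value for $k$ and no rate in Theorem 4. The value $v_1=\pi/2$ (Zhang, 2026) and Theorem 4 are both compatible with $v_n\le n+\pi/2-1$ for all $n$, which we have not proved. Discrete families such as the Poisson are not covered by Theorem 7.

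## References

- Aubrun, G. and Nechita, I. (2009). Stochastic domination for iterated convolutions and catalytic majorization. *Ann. Inst. H. Poincaré Probab. Statist.* 45.
- Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* 31.
- Bentkus, V. (2004). On Hoeffding's inequalities. *Ann. Probab.* 32.
- Berend, D. and Kontorovich, A. (2013). On the concentration of the missing mass. *Electron. Commun. Probab.* 18.
- Davis, D. and Power, S. (2026). The sharp one-dimensional convex sub-Gaussian comparison constant. arXiv:2604.03170.
- Esseen, C.-G. (1956). A moment inequality with an application to the central limit theorem. *Skand. Aktuarietidskr.* 39.
- Foong, A., Bruinsma, W., Burt, D. and Turner, R. (2021). How tight can PAC-Bayes be in the small data regime? *NeurIPS*.
- Germain, P., Lacasse, A., Laviolette, F. and Marchand, M. (2009). PAC-Bayesian learning of linear classifiers. *ICML*.
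- Hellström, F. and Guedj, B. (2024). Comparing comparators in generalization bounds. *AISTATS*. arXiv:2310.10534.
- Karlin, S. and Studden, W. (1966). *Tchebycheff Systems*. Interscience.
- Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. *UAI*.
- Liu, J. (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* 30.
- Maurer, A. (2004). A note on the PAC Bayesian theorem. arXiv:cs/0411099.
- Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* 89.
- Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford.
- Pinelis, I. (2006). On normal domination of (super)martingales. *Electron. J. Probab.* 11.
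- Seldin, Y., Laviolette, F., Cesa-Bianchi, N., Shawe-Taylor, J. and Auer, P. (2012). PAC-Bayesian inequalities for martingales. *IEEE Trans. Inf. Theory* 58.
- Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.
- Talagrand, M. (1995). The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 31.
- van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.
- Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.
- Zhang, Y. (2026). Sharp one-dimensional sub-Gaussian comparison in convex order. arXiv:2604.26819.

## A Useful Facts

The letters $c,C$ denote positive constants that may change from line to line.

### A.1 Convex Order

For centered variables, $U\preceq V$ if and only if $\mathbb E(U-x)_+\le\mathbb E(V-x)_+$ for all $x$ (Shaked and Shanthikumar, 2007, Thm. 3.A.1). Our classes are closed under negation, so it suffices to treat $x\ge0$. The order is preserved by adding an independent variable to both sides. Adding independent centered noise increases a variable in this order.

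For centered $U$, the function $w_U(y)=\mathbb E(U-y)_+-(-y)_+$ is nonnegative and 1-Lipschitz. Taylor's formula gives $\mathbb Eu(U)-u(0)=\int u''w_U$ for smooth convex $u$.

### A.2 Gaussian Hinges

Let $\phi_v$ be the density of $\sqrt vG$, and let $\Pi_v(x)=\mathbb E(\sqrt vG-x)_+$. Then $\Pi_v''=\phi_v$ and $\partial_v\Pi_v=\phi_v/2$. Since $\sqrt v\,\phi_v$ is nondecreasing in $v$,
$$\frac{v-u}2\sqrt{\frac uv}\,\phi_u\le\Pi_v-\Pi_u\le\frac{v-u}2\sqrt{\frac vu}\,\phi_v\qquad(0<u<v).\tag{4}$$
As $x/\sqrt v\to\infty$, we have $\Pi_v(x)\sim v^2\phi_v(x)/x^2$. Hence, for fixed $\alpha$ and $\lambda=x/n$ bounded below by a positive constant,
$$\frac{\Pi_{n+\alpha}(x)}{\phi_n(x)}\sim\frac1{\lambda^2}\exp\Big(\frac{\alpha n\lambda^2}{2(n+\alpha)}\Big).\tag{5}$$
Let $\Phi$ be the distribution function of $G$. The isoperimetric function $J=\phi_1\circ\Phi^{-1}$ satisfies $J''=-1/J$ and
$$\min_x\{\Pi_v(x)+xp\}=\sqrt v\,J(p),\qquad\Gamma(\beta)=e^\beta J(e^{-\beta}).\tag{6}$$

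### A.3 Tilting and Concentration

Write $\mathbb P_\lambda,\mathbb E_\lambda$ when each summand is tilted by the density $e^{\lambda X}/M_X(\lambda)$. With $F_\lambda(y)=y_+e^{-\lambda y}\le1/\lambda$,
$$\mathbb E(S_n-x)_+=M_X(\lambda)^ne^{-\lambda x}\,\mathbb E_\lambda F_\lambda(S_n-x).\tag{7}$$
Members of $\mathcal S(Y)$ are centered and have variance at most that of $Y$. The class $\mathcal S$ is weakly compact, and weak convergence in it implies locally uniform convergence of $M_X$ on $\mathbb C$.

Let $\mathrm{Con}(U,a)=\sup_y\mathbb P(y\le U\le y+a)$. The Kolmogorov–Rogozin inequality (Petrov, 1995, Ch. 2) states that, for i.i.d. sums and an absolute $C$,
$$\mathrm{Con}(S_n,a)\le C\big/\sqrt{n(1-\mathrm{Con}(X,a))}.\tag{8}$$

### A.4 Log-Concave Distributions

Log-concavity is preserved by convolution and tilting. There is a universal $c_0>0$ such that a log-concave density of variance $\tau^2$ is at most $1/\tau$ everywhere, and at least $c_0/\tau$ within distance $c_0\tau$ of its mean. Standardized log-concave laws satisfy $\mathbb Ee^{c_0|Y|}\le2$ (Lovász and Vempala, 2007, Sec. 5) and form a weakly compact set. The CGF $\Psi$ has an open domain, so $\Psi'$ takes every value in $[0,\operatorname{ess\,sup}Y)$.

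## B Proofs

### B.1 Two Limit Lemmas

Define $\mathsf P_dF=\max_\theta d\sum_{j\in\mathbb Z}F(\theta+jd)$ for $d>0$, and $\mathsf P_0F=\int F$. Both lemmas also apply along subsequences.

**Lemma 10.** *Let $Z_n\to Z$ in law with bounded third absolute moments, where $Z$ has variance $\tau^2>0$ and span $d$. Let $U_n$ be a sum of $n$ independent copies of $Z_n$, plus any constant. If continuous functions $F_n$ converge locally uniformly to $F$ and $|F_n(y)|\le C/(1+y^2)$, then*
$$\limsup\ \tau\sqrt{2\pi n}\,\mathbb EF_n(U_n)\le\max\{0,\mathsf P_dF\}.$$

*Proof.* Let $\nu_n$ be $\tau\sqrt{2\pi n}$ times the law of $U_n$. Since $Z$ is nondegenerate, (8) shows that the $\nu_n$ are uniformly bounded on unit intervals. Pass to a subsequence that realizes the limit superior and along which $\nu_n\to\nu$ vaguely. Then $\int F_n\,\mathrm d\nu_n\to\int F\,\mathrm d\nu$, and integrals of Schwartz functions converge as well.

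Let $f_n,f$ be the characteristic functions of $Z_n,Z$. Let $V$ be the difference of two independent sums of $\lfloor n/2\rfloor$ copies of $Z_n$. By (8),
$$\int|f_n(u)|^ne^{-u^2/2}\,\mathrm du\le\sqrt{2\pi}\,\mathbb Ee^{-V^2/2}\le C/\sqrt n.\tag{9}$$
Take $g\in C_c^\infty$ and $\varphi(y)=\frac1{2\pi}\int g(u)e^{iuy}\mathrm du$. Let $b=d$ if $d>0$, and let $b$ be arbitrary otherwise. Then
$$\Big|\int(\varphi(y+b)-\varphi(y))\,\mathrm d\nu_n\Big|\le C\sqrt n\int|g|\,|e^{iub}-1|\,|f_n|^n\,\mathrm du.$$
We have $e^{iub}=1$ whenever $|f(u)|=1$. So $|f_n|^n$ is exponentially small on the part of the support of $g$ where $|e^{iub}-1|\ge\epsilon$, and the remainder contributes $O(\epsilon)$ by (9). Such $\varphi$ are dense in the Schwartz space, so $\nu$ is invariant under translation by $b$.

Thus, for some $m\ge0$, the measure $\nu$ is $m$ times a mixture of the measures $d\sum_j\delta_{\theta+jd}$, or $m$ times Lebesgue measure if $d=0$. Choose $g\ge0$ with $g(0)=1$ and sufficiently small support. Poisson summation gives $\int\varphi\,\mathrm d\nu=m$. On the other hand,
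$$\Big|\int\varphi\,\mathrm d\nu_n\Big|\le\tau\sqrt{\frac n{2\pi}}\int g|f_n|^n\longrightarrow1$$
by Taylor expansion of $f_n$ and dominated convergence. Hence $m\le1$, which proves the claim. ∎

**Lemma 11.** *Let $Y_n\to Y$ in law be standardized and log-concave, with CGFs $\Psi_n$. Let $S_n$ and $T_n$ be sums of $n$ independent copies of $X_n\in\mathcal S(Y_n)$ and of $Y_n$. For $0\le x_n=o(n)$, define $\lambda_n$ by $n\Psi_n'(\lambda_n)=x_n$, and let $B_n=e^{n\Psi_n(\lambda_n)-\lambda_nx_n}/\sqrt{2\pi n}$. Then*
$$\limsup\frac{\mathbb E(S_n-x_n)_+-\mathbb E(T_n-x_n)_+}{B_n}\le\frac{\mathbb EY^4+3}{24}.\tag{10}$$

*Proof.* By continuity we may assume $x_n>0$. By the uniform exponential moment bound, we may also assume that $X_n\to X$ in law, with all moment-generating functions converging uniformly on a complex disc about zero. Write $x=x_n$ and $\lambda=\lambda_n\sim x/n$.

*The case $\mathbb EX^2<1$.* We show that the numerator is eventually negative. Along a subsequence with $x/\sqrt n\to\xi<\infty$, the central limit theorem and uniform integrability show that the numerator divided by $\sqrt n$ tends to $\Pi_{\mathbb EX^2}(\xi)-\Pi_1(\xi)<0$.

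If instead $\lambda\sqrt n\to\infty$, use $\ln M_{X_n}(\lambda)\le\Psi_n(\lambda)-c\lambda^2$. By (7) and Section A.4,
$$\mathbb E(S_n-x)_+\le CB_n\frac{\sqrt n}\lambda e^{-cn\lambda^2},\qquad\mathbb E(T_n-x)_+\ge\frac{cB_n}{\lambda^2}.$$
The ratio of these two bounds tends to zero.

*The case $\mathbb EX^2=1$.* With $z=\lambda+iu$, Fourier inversion of $F_\lambda$ in (7) gives
$$\mathbb E(S_n-x)_+-\mathbb E(T_n-x)_+=\frac1{2\pi}\int\frac{M_{X_n}(z)^n-M_{Y_n}(z)^n}{z^2}e^{-zx}\,\mathrm du.$$
Split the integral using a smooth even cutoff $0\le\chi\le1$ that equals one near zero and has sufficiently small fixed support.

*(i) Low frequencies.* Write $N_n=M_{X_n}/M_{Y_n}=1-z^2g_n(z)$. Near zero, the $g_n$ are analytic, nonnegative on the real axis, and converge to a function $g$ with $g(0)=0$. Hence $g'(0)=0$ and
$$g''(0)/2=(\mathbb EY^4-\mathbb EX^4)/24\ge0.$$
Let $\gamma=g_n(\lambda)\to0$ and $\rho=N_n(\lambda)=1-\lambda^2\gamma$. Nonnegativity of $g_n$ and boundedness of $g_n''$ give $|g_n'(\lambda)|\le C\sqrt\gamma$. Therefore
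$$|N_n'(\lambda)|\le\sqrt{1-\rho}\,(2\sqrt\gamma+C\lambda).\tag{11}$$

Use $(N_n^n-1)/z^2=-g_n\sum_{j<n}N_n^j$, and substitute $u=\xi/\sqrt n$. After division by $B_n$, the low-frequency part is
$$-\sum_{j=0}^{n-1}\frac{\rho^j}{\sqrt{2\pi}}\int\chi(\xi/\sqrt n)\,g_n(z)\,e^{ib_j\xi-(1+e_j(\xi))\xi^2/2}\,\mathrm d\xi,\qquad b_j=\frac{jN_n'(\lambda)}{\rho\sqrt n}.$$
Here $|e_j(\xi)|$ is at most the supremum of $|\Psi_n''-1|+|(\ln N_n)''|$ on the segment from $\lambda$ to $z$. It is at most $1/2$ on the support of the cutoff, and tends to zero for fixed $\xi$, uniformly in $j$.

Expand $g_n$ about $\lambda$ to second order, and note that $|g_n'(\lambda)|/\sqrt n\le C(\gamma+1/n)$. By dominated convergence, the $j$th term of the sum is
$$\rho^j\Big[\gamma-\frac{g''(0)}{2n}+\big(O(|b_j|)+o(1)\big)\Big(\gamma+\frac1n\Big)\Big],$$
uniformly in $j$.

If $\rho=1$, every $b_j$ vanishes by (11). Otherwise, the mean of $j$ under the weights $\rho^j$ is at most $\min\{n,1/(1-\rho)\}\le\sqrt{n/(1-\rho)}$. By (11), the weighted mean of $|b_j|$ then tends to zero. Since $\gamma\ge0$ and $\sum_j\rho^j\le n$, the low-frequency part is at most $g''(0)/2+o(1)$.

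*(ii) High frequencies.* Let
$$r_\lambda(y)=\frac1{2\pi}\int\frac{1-\chi(u)}{(\lambda+iu)^2}e^{iuy}\,\mathrm du.$$
These functions are real, converge uniformly to $r_0$, and are $O(1/(1+y^2))$ uniformly in $\lambda$, by two integrations by parts. After division by $B_n$, the high-frequency part is
$$\sqrt{2\pi n}\,\big[\rho^n\mathbb E_\lambda r_\lambda(S_n-x)-\mathbb E_\lambda r_\lambda(T_n-x)\big].$$
Since $\int r_0=0$ and $Y$ has a density, Lemma 10 applied to $\pm r_\lambda$ shows that the second term tends to zero.

Let $d$ be the span of $X$. If $d>0$, we may assume that $\chi$ is supported in $(-2\pi/d,2\pi/d)$. Poisson summation gives
$$d\sum_jr_0(\theta+jd)=-\frac{d^2}{2\pi^2}\sum_{j\ge1}\frac{\cos(2\pi j\theta/d)}{j^2}\le\frac{d^2}{24}.$$
By Lemma 10, the high-frequency part is at most $d^2/24+o(1)$, also when $d=0$.

For an independent copy $X'$ we have $(X-X')^4\ge d^2(X-X')^2$, so $d^2\le\mathbb EX^4+3$. Adding (i) and (ii) proves (10). ∎

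### B.2 Proofs for Section 2

**Proof of Theorem 3.** Fix $x$, and let $f=\Phi((X-x)/a)$ and $p=\mathbb Ef$. Integrating over $G$ gives
$$\mathbb E(X+aG-x)_+=\mathbb E[Xf]+a\,\mathbb EJ(f)-xp.\tag{12}$$
By continuity in $x$, we may assume $p\ne1/2$. Set $b=J'(p)/J(p)\neq0$ and $A(q)=1+b(q-p)$. Concavity of $J$ gives $A(q)\ge J(q)/J(p)>0$ on $(0,1)$, so $A(f)$ is a probability density. The Donsker–Varadhan inequality and $X\in\mathcal S$ yield
$$b^2(\mathbb E[Xf])^2=(\mathbb E[XA(f)])^2\le2\,\mathbb E[A(f)\ln A(f)].$$
The function $A\ln A+b^2J(p)J$ is concave, since its second derivative is $b^2/A-b^2J(p)/J\le0$. By Jensen's inequality, $\mathbb E[A(f)\ln A(f)]\le b^2J(p)(J(p)-\mathbb EJ(f))$. Hence
$$\mathbb E[Xf]\le\sqrt{2J(p)\big(J(p)-\mathbb EJ(f)\big)}\le\frac{J(p)}{2a}+a\big(J(p)-\mathbb EJ(f)\big).$$
So (12) is at most $(a+\frac1{2a})J(p)-xp$, and (6) gives (2).

Now let $a_0^2=1/2$ and $a_{j+1}=a_j+1/(2a_j)$. Applying (2) conditionally, from the last increment to the first, gives
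$$S_n\preceq S_n+a_0G\preceq S_{n-1}+a_1G\preceq\dots\preceq a_nG.$$
We have $a_1^2=2$ and $a_{j+1}^2=a_j^2+1+1/(4a_j^2)$. Thus $a_j^2\ge j+1$ for $j\ge1$, and $a_n^2\le n+1+\frac14\sum_{j=2}^n1/j\le n+1+\frac14\ln n$. ∎

**Proof of Lemma 5.** Write $\lambda=\lambda_s$. The function $t^2/2-\ln M_X(t)$ is minimized at $\lambda$, so $\mathbb E_\lambda X=\lambda$. Also, $X-\lambda\in\mathcal S$ under $\mathbb P_\lambda$, because $M_X(t+\lambda)e^{-\lambda^2/2-t\lambda}\le e^{t^2/2}$.

*(i) The variance.* Let $\mathcal E$ be the linear space spanned by $1,y,e^{-\lambda y},ye^{-\lambda y}$. The tilted expectations of these functions are $1,\lambda,e^{-\lambda^2/2},0$, for both $X$ and $X^{(s)}$.

By Rolle's theorem, a nonzero member of $\mathcal E$ has at most three zeros, counted with multiplicity. So there is an $e\in\mathcal E$ such that $\Theta(y)=y^2-e(y)$ has double zeros at both atoms of $X^{(s)}$. By Rolle's theorem again, $\Theta$ has at most four zeros. It therefore never changes sign, and it is positive at $+\infty$. Thus $\mathbb E_\lambda\Theta(X)\ge0=\mathbb E_\lambda\Theta(X^{(s)})$, which is the variance bound.

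*(ii) Two facts about lattice laws.* First, suppose that $Z\in\mathcal S$ lives on a translate of $d_r\mathbb Z$, and let $E=\{Z>y\}$. Then
$$\min\{\mathbb P(E),1-\mathbb P(E)\}\le p_r.\tag{13}$$
Indeed, if the minimum is positive, write it as $p_u$. By Jensen's inequality, $\mathbb E[Z\mid\mathbf 1_E]\in\mathcal S$. This variable is distributed as $\pm(d'/d_u)X^{(u)}$ for some $d'\ge d_r$. No dilation of $X^{(u)}$ by a factor above one lies in $\mathcal S$, because $X^{(u)}$ touches at $\lambda_u>0$ or, for $u=0$, has variance one. So $d_u\ge d_r$, and $u\ge r$.

Second, suppose that $Z$ lives on a translate of $d\mathbb Z$ and has variance $V>0$, zero third cumulant and nonpositive fourth cumulant. Then
$$d^2\le4V.\tag{14}$$
To see this, standardize $Z$ and let $a\le0<b=a+d$ be consecutive lattice points. The variable $W=(Z-a)(Z-b)$ is nonnegative, and
$$\mathbb EW=1+ab,\qquad\mathbb E[WZ]=-(a+b),\qquad\mathbb E[WZ^2]\le3+ab.$$
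Cauchy–Schwarz gives $d^2+4ab\le(1+ab)(3+ab)$. Since $-1\le ab\le0$, we get $d^2\le3+(ab)^2\le4$.

*(iii) The span.* Suppose that $X$ has span $d=d_r$ with $r>s$. Let $y$ be a lattice point that is a median of $X$, and let $E=\{X>y\}$.

If $\mathbb P_\lambda(E)\ge1/2$, then (13) gives $\mathbb P(E)\le p_r$ and $\mathbb P_\lambda(E)\ge1-p_r$. By data processing,
$$\lambda_s^2/2=\mathrm{KL}(\mathbb P_\lambda\Vert\mathbb P)\ge\mathrm{KL}\big(\mathrm{Bern}(1-p_r)\Vert\mathrm{Bern}(p_r)\big)=\lambda_r^2/2,$$
a contradiction.

Otherwise, $y$ is also a median under $\mathbb P_\lambda$, since tilting shifts the law to the right. For $b\ge0$, add mass $b$ at $y$ to the law of $X$, tilt by $t$, and normalize. Let $V_b(t)$ be the resulting variance.

At $t\in\{0,\lambda\}$, this law is a mixture, with weights $1-\theta$ and $\theta$, of $\delta_y$ and a law with median $y$, mean $\mu$ and variance $V\le1$. The mean–median inequality gives $(\mu-y)^2\le V$, so
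$$V_b(t)=\theta V+\theta(1-\theta)(\mu-y)^2\le V\le1.$$
Next, $\int_0^\lambda V_0(t)\,\mathrm dt=\lambda$. The function $V_0$ is not identically one, since $X$ would then be Gaussian by analyticity. Hence $\max_{[0,\lambda]}V_0>1$.

The maximum of $V_b$ over $[0,\lambda]$ is continuous in $b$ and tends to zero as $b\to\infty$. Since $d>2$, it lies in $(1,d^2/4)$ for some $b$, and is then attained at an interior point. There, the third cumulant $V_b'$ vanishes and the fourth cumulant $V_b''$ is nonpositive. This contradicts (14). ∎

**Proof of Theorem 4.** We first compute $\mathsf P_dF_\lambda$. For $\theta\in[0,d)$ and $u=\lambda d$, summing the geometric series gives
$$d\sum_jF_\lambda(\theta+jd)=\frac{ue^{-\lambda\theta}}{\lambda^2(1-e^{-u})}\Big(\lambda\theta+\frac u{e^u-1}\Big).$$
The maximum is at $\lambda\theta=1-u/(e^u-1)\in(0,u)$. Therefore
$$\mathsf P_dF_\lambda=\frac{L(\lambda d/2)}{\lambda^2},\qquad L(s)=\frac s{\sinh s}e^{s\coth s-1},\quad L(0)=1.$$
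The function $L$ is increasing, since $(\ln L)'=1/s-s/\sinh^2s>0$. By the definition of $K$,
$$L(s)/\tau_s=e^{K(s)\lambda_s^2/2}.\tag{15}$$

*Lower bound.* Take $X_i\sim X^{(s)}$. Choose $x_n=n\lambda_s+O(1)$ so that $S_n-x_n$ lies on the maximizing translate of $d_s\mathbb Z$. The prefactor in (7) is asymptotic to $\sqrt{2\pi n}\,\phi_n(x_n)$. The binomial local limit theorem and dominated convergence give
$$\frac{\mathbb E(S_n-x_n)_+}{\phi_n(x_n)}\to\frac{L(s)}{\lambda_s^2\tau_s}.$$
With (5) and (15), this proves (3), and hence $\liminf(v_n-n)\ge\kappa$.

*Upper bound.* Fix $\alpha>\kappa$, so that $\alpha>1/2$. Suppose that, for infinitely many $n$, some law $X_n\in\mathcal S$ and some $x_n\ge0$ satisfy
$$\mathbb E(S_n-x_n)_+>\Pi_{n+\alpha}(x_n).\tag{16}$$
Along a subsequence, $X_n\to X\in\mathcal S$ and $t_n=x_n/n\to\lambda\in[0,\infty]$. Let $\rho_n=M_{X_n}(t_n)e^{-t_n^2/2}\le1$. By (7),
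$$A_n:=\frac{\mathbb E(S_n-x_n)_+}{\phi_n(x_n)}=\rho_n^n\sqrt{2\pi n}\,\mathbb E_{t_n}F_{t_n}(S_n-x_n).$$

*Case $\lambda=0$.* Lemma 11 with $Y_n=G$ has $B_n=\phi_n(x_n)$, and gives
$$\mathbb E(S_n-x_n)_+\le\Pi_n(x_n)+(\tfrac14+o(1))\phi_n(x_n).$$
By (4), $\Pi_{n+\alpha}\ge\Pi_n+(\frac\alpha2-o(1))\phi_n$. This contradicts (16).

*Case $0<\lambda<\infty$.* Write $\lambda=\lambda_s$. If $X$ does not touch at $\lambda$, then $A_n\to0$. If it does, Lemmas 5 and 10 and (15) give $\limsup A_n\le\lambda^{-2}e^{K(s)\lambda^2/2}$. Either conclusion contradicts (5) and (16).

*Case $\lambda=\infty$.* Write $t=t_n$. If $\rho_n\le1/2$, then $A_n\le C$. Otherwise, Chebyshev's inequality and the bounds $\frac12e^{t^2/2}\le M_{X_n}(t)\le e^{t^2/2}$ give, for large $n$,
$$\mathbb P_t(|X_n|\le2)\ge\tfrac34e^{-2t-t^2/2},\qquad\mathbb P_t(X_n>3)\ge1-2e^{3t-t^2/2}\ge\tfrac12.$$
Every unit interval misses one of these two sets. The suprema of $F_t$ over consecutive unit intervals have a bounded sum, so (8) gives $A_n\le Ce^{t+t^2/4}$. Since $\alpha>1/2$, this again contradicts (5) and (16). ∎

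**Proof of Theorem 6.** For $X\in\mathcal S$, let
$$H(t)=\frac{e^{t^2/2}-M_X(t)}{t^2}=\int e^{ty}(w_G-w_X)(y)\,\mathrm dy\ge0.$$
Chernoff's bound gives $w_X(y)\le Ce^{-y^2/2}$ uniformly over $\mathcal S$. With $\lambda=x/v$, the function $u(y)=\Pi_v(x-y)$ has $u''(y)=\phi_v(x)e^{\lambda y-y^2/(2v)}$. By Section A.1,
$$\mathbb E\,\Pi_v(x-X)-\Pi_{v+1}(x)=\phi_v(x)\Big[-H(\lambda)+\frac{H''(\lambda)}{2v}+O(v^{-2})\Big],\tag{17}$$
uniformly in $X\in\mathcal S$ and $|\lambda|\le3$.

We claim that
$$H(\lambda)=0\quad\Longrightarrow\quad H''(\lambda)\le e^{\lambda^2/2}/6.\tag{18}$$
If $\lambda=0$, then $\mathbb EX^2=1$ and $H''(0)=(3-\mathbb EX^4)/12\le1/6$. If $|\lambda|=\lambda_s>0$, then $H''(\lambda)=e^{\lambda^2/2}(1-\tau^2)/\lambda^2$, where the tilted variance $\tau^2$ is at least $\tau_s^2$ by Lemma 5. Finally, $1-\tau_s^2\le\lambda_s^2/6$ is equivalent to $\sinh s-s\le s(\cosh s-1)/3$, which holds term by term.

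For $X=\pm X^{(s)}$ and $\lambda=\pm\lambda_s$, the same formulas give $H(\lambda)=0$ and $H''(\lambda)\to1/6$ as $s\to0$.

*Upper bound.* Fix $\alpha>1/6$. We show that, for all sufficiently large $v$,
$$\mathbb E\,\Pi_v(x-X)\le\Pi_{v+1+\alpha/v}(x)\qquad(X\in\mathcal S,\ x\ge0).\tag{19}$$
Iterating as in Theorem 3 then gives $v_n^{\rm mg}\le n+\alpha\ln n+O(1)$.

Suppose that (19) fails along a sequence with $v\to\infty$ and $\lambda\le3$. By (4) and (17),
$$-2vH(\lambda)+H''(\lambda)\ge\alpha e^{\lambda^2/2}-o(1).$$
A subsequential limit of $(X,\lambda)$ then has $H(\lambda)=0$ and $H''(\lambda)\ge\alpha e^{\lambda^2/2}$, contradicting (18).

For $\lambda\ge3$, let $\Lambda=\ln u$. The function $u(y)=\int(\xi-x)_+\phi_v(\xi-y)\,\mathrm d\xi$ is a convolution of log-concave functions, and $u(y)e^{y^2/(2v)}$ is log-convex. Hence $-1/v\le\Lambda''\le0$. Differentiating the integral also gives $\Lambda'(y)\ge(x-y)/v$.

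Let $t$ solve $\Lambda'(t)=t$, so that $t\ge3v/(v+1)$. The tangent to $\Lambda$ at $t$ gives $\mathbb Eu(X)\le e^{\Lambda(t)-t^2/2}$. With $a=1+\alpha/v$, a Gaussian shift and Jensen's inequality give
$$\mathbb Eu(\sqrt aG)=\mathbb E\big[u(t+\sqrt aG)e^{-tG/\sqrt a-t^2/(2a)}\big]\ge e^{\Lambda(t)-a/(2v)-t^2/(2a)}.$$
Thus (19) holds if $\alpha t^2\ge a^2$. This is true for large $v$, because $9\alpha>1$.

*Lower bound.* We construct $Z_m=S_{n-m}$ for $m=n,\dots,0$, starting from $Z_n=0$. Given $Z_{m+1}=-x$, call the next step *active* if
$$m\ge(\ln n)^3\quad\text{and}\quad|x|\le\sqrt m\ln n.$$
On an active step, draw the increment from $\pm X^{(s)}$, where $\pm\lambda_s=x/m$. Otherwise, draw a standard Gaussian.

Let $a_m=\mathbb E\,\Pi_m(-Z_m)$, so that $a_n=\Pi_n(0)$ and $a_0=\mathbb E(S_n)_+$. Gaussian steps contribute nothing to $a_m-a_{m+1}$. On active steps, $|x/m|\le(\ln n)^{-1/2}$. So (17) gives, uniformly for $(\ln n)^3\le m<n$,
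$$a_m-a_{m+1}=\frac{1+o(1)}{12m}\,\mathbb E[\phi_m(Z_{m+1});\text{active}].\tag{20}$$
In particular, $a_m\ge\Pi_n(0)$ for all $m$ when $n$ is large.

To bound the expectation in (20), put $b=(\ln n)^2$. By Theorem 3, $Z_{m+1}$ is dominated by a Gaussian of variance $n-m+\frac14\ln n$. Hence
$$\mathbb E\big[(\Pi_{m+1}-\Pi_{m+1-b})(-Z_{m+1})\big]\ge\Pi_n(0)-\Pi_{n+1-b+\frac14\ln n}(0).$$
Applying (4) to both sides gives $\mathbb E\phi_{m+1}(Z_{m+1})\ge(1-o(1))\phi_n(0)$. The inactive event contributes at most $e^{-(\ln n)^2/4}=o(\phi_n(0))$. On the active event, $\phi_m\ge(1-o(1))\phi_{m+1}$. Summing (20) therefore yields
$$\mathbb E(S_n)_+\ge\Pi_n(0)+(1-o(1))\frac{\ln n}{12}\phi_n(0).$$
Since $\Pi_v(0)=\sqrt{v/(2\pi)}\le\Pi_n(0)+\frac{v-n}2\phi_n(0)$, we conclude that $v_n^{\rm mg}-n\ge(\frac16-o(1))\ln n$. ∎

### B.3 Proofs for Section 3

**Proof of Theorem 7.** Standardize $Y$. All constants in this proof are universal.

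*(i) Small thresholds.* We claim that there are $k_1,n_1$ and $\epsilon>0$ such that $\mathbb E(S_n-x)_+\le\mathbb E(T_{n+k_1}-x)_+$ whenever $n\ge n_1$ and $0\le x\le\epsilon n$.

Consider sequences as in Lemma 11. For fixed $k$,
$$\mathbb E(T_{n+k}-x)_+-\mathbb E(T_n-x)_+=\mathbb E\,w_{T_k}(x-T_n).$$
By Section A.4, $w_{T_k}(0)\ge c\sqrt k$. Since $w_{T_k}$ is 1-Lipschitz, it is at least $c\sqrt k/2$ on $[-1,1]$ for large $k$. By tilting and Section A.4, the density of $T_n$ on $[x-1,x+1]$ is eventually at least $cB_n$. The display is thus at least $c\sqrt kB_n$.

The right side of (10) is bounded universally. Choose $k_1$ so large that $c\sqrt{k_1}$ exceeds this bound. If no $n_1,\epsilon$ worked for this $k_1$, compactness would give a sequence of counterexamples contradicting Lemma 11.

*(ii) Large thresholds.* Let $x\ge\epsilon n$ and $m=n+k$, with $k\le n$. CGF domination implies $X\le\operatorname{ess\,sup}Y$, so we may assume $x<m\operatorname{ess\,sup}Y$. Choose $\lambda$ with $m\Psi'(\lambda)=x$, and let $\psi=\Psi(\lambda)$.

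Near zero, $\Psi''$ is bounded above and below uniformly. As $\Psi'(\lambda)\ge\epsilon/2$, we get $\lambda\ge c$, and convexity then gives $\psi\ge c\lambda$. In particular, $\lambda^{\pm1}$ and any fixed constant are at most $e^{C\psi}$.

Let $\tau^2=\Psi''(\lambda)$. The tilted density of $Y$ is at least $c_0e^{-\psi}$ on $[0,c_0]$ and at most $1/\tau$ everywhere. Hence $\tau^2\ge ce^{-\psi}$ and $\tau\le e^\psi/c_0$. The tilted density of $T_m-x$ is at least $c_0/(\tau\sqrt m)$ on $[0,c_0\tau]$. Integrating $F_\lambda$ over $[0,\min\{c_0\tau,1/\lambda\}]$ in (7) gives
$$\mathbb E(T_m-x)_+\ge n^{-1/2}e^{(n+k-C)\psi-\lambda x}.\tag{21}$$
We next show that
$$\mathbb E(S_n-x)_+\le n^{-1/2}e^{(n+C)\psi-\lambda x}.\tag{22}$$
If $M_X(\lambda)\le e^{\psi/2}$, this follows from (7) and $\sqrt ne^{-n\psi/2}\le C$.

Otherwise, fix a universal $b>0$ with $3b\lambda\le\psi/4$. Then $\mathbb P_\lambda(X>3b)\ge1-e^{-\psi/4}\ge c$. The inequalities of Cantelli and Chebyshev give $\mathbb P(-C\le X\le b)\ge c$, so $\mathbb P_\lambda(X\le b)\ge e^{-C\psi}$. Thus $1-\mathrm{Con}(X,b)\ge e^{-C\psi}$ under the tilt. Apply (8) in (7), summing over intervals of length $b$, to obtain (22).

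The constants in (21) and (22) do not depend on $k$. Hence some universal $k_2\ge k_1$ gives $S_n\preceq T_{n+k_2}$ for all $n\ge n_2=\max\{n_1,k_2\}$. For smaller $n$, we have $S_n\preceq S_{n_2}\preceq T_{n_2+k_2}$. So $k=n_2+k_2$ works for all $n$. ∎

**Proof of Proposition 8.** For each $m$, dominated convergence gives $e^{t_0x}\mathbb E(T_m-x)_+\to0$ as $x\to\infty$, the dominating variable being $e^{t_0T_m}/t_0$. Choose $1\le a_1<a_2<\cdots$ such that
$$e^{t_0a_j}\,\mathbb E(T_j-a_j+1)_+\le4^{-j}.$$
Let $X$ have mass $\epsilon2^{-j}e^{-t_0a_j}$ at $a_j$, and place the remaining mass at the point $-\eta$ that makes $X$ centered. Then $\eta=O(\epsilon)$.

Let $e(y)=e^y-1-y$, and recall that $e(y)/y^2$ is increasing. Choose $b>0$ such that $\mathbb P(Y\ge b)$ and $\mathbb P(Y\le-b)$ are both at least $b$. Then
$$M_Y(t)-1\ge b\,e(b|t|)\ge b^3t^2/2.$$
For $t\le t_0$ and $\eta\le b$,
$$M_X(t)-1=\mathbb E\,e(tX)\le\epsilon\,t^2/t_0^2+(\eta/b)^2e(b|t|).$$
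Hence $X\in\mathcal S(Y)$ for small $\epsilon$. For $j\ge m$, the relation $T_m\preceq T_j$ gives
$$\mathbb E(X-a_j+1)_+\ge\epsilon2^{-j}e^{-t_0a_j}\ge\epsilon2^j\,\mathbb E(T_m-a_j+1)_+.$$
The last assertion follows from $X\preceq S_n$. ∎

### B.4 Proofs for Section 4

**Proof of Corollary 9.** Let $S(h)=n(R_D(h)-R_{\mathbf z}(h))/\sigma$. For each $h$, we have $S(h)\preceq\sqrt vG$.

For part 1, every $x$ satisfies
$$\mathbb E_{Q_n}S\le x+e^\beta\,\mathbb E_{Q_0}(S-x)_+.$$
Over the data, $\mathbb E_{Q_0}(S-x)_+$ has mean at most $\Pi_v(x)$. By Markov's inequality, it is at most $\Pi_v(x)/\delta$ with probability at least $1-\delta$. In each case, choose the deterministic minimizer $x$ from (6).

For part 2, let $p_h=\mathbb P(\mathsf h=h)$. By (6),
$$\mathbb E[S(h);\mathsf h=h]\le\inf_x\{xp_h+\Pi_v(x)\}=\sqrt v\,p_h\,\Gamma(\ln(1/p_h)).$$
We have $\Gamma(\beta)=\int_0^\infty\zeta(\beta+t)e^{-t}\mathrm dt$, where $\zeta$ is the inverse of the increasing convex function $x\mapsto-\ln\mathbb P(G>x)$. So $\Gamma$ is concave. Sum over $h$, apply Jensen's inequality, and use that $\mathrm I(\mathsf h;\mathbf z)$ equals the entropy of $\mathsf h$.

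For the converse, choose $X\in\mathcal S$ and $x$ with $\mathbb E(S_n-x)_+>\Pi_v(x)$. We may replace $X$ by its conditional expectation on a sufficiently fine finite partition. This preserves membership in $\mathcal S$ and the strict inequality, and makes $X$ finitely valued. The inequality forces $p=\mathbb P(S_n>x)\in(0,1)$. With $\beta=\ln(1/p)$, (6) gives
$$\mathbb E[S_n\mid S_n>x]>x+\Pi_v(x)/p\ge\sqrt v\,\Gamma(\beta).\tag{23}$$

Write $X=\xi(U)$ with $U$ uniform on $\mathbb T=\mathbb R/\mathbb Z$. Let instances $(j,u)$ be uniform on $\{1,\dots,N\}\times\mathbb T$, let the prior be uniform on $\mathbb T^N$, and set
$$\ell(h,(j,u))=\sigma\big(\max\xi-\xi(u+h_j)\big).$$
This loss is bounded, nonnegative and $\sigma$-sub-Gaussian.

If the $n$ sampled labels $j$ are distinct, then $S(h)$ has the law of $S_n$ under the prior, whatever the sample. In that case, let $Q_n$ be the prior conditioned on $S(h)>x$, whose density is at most $e^\beta$. Otherwise, let $Q_n=Q_0$, under which $S(h)$ has mean zero. The expected gap is at least
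$$\Big(1-\frac{n^2}N\Big)\frac\sigma n\,\mathbb E[S_n\mid S_n>x].$$
By (23), this exceeds $\sigma\sqrt v\,\Gamma(\beta)/n$ for large $N$. ∎
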